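# From Possibility to Necessity: Own-Token Dependence in Distilled Uniform Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The population target of a plug-in uniform diffusion model is a leave-one-out (LOO) law, which ignores the noisy token at the predicted position. A recent binary example shows that cross-time distillation can destroy this invariance. We prove that it must. With an exact LOO teacher and any coordinatewise coupling of two noise levels below full noise, the optimal student is LOO-invariant at a position if and only if the clean token there is independent of the rest of the sequence. An exact identity shows that the student favors its own token on average, by at least the signal retention times the information lost between the two levels. This bound is sharp, and on other data laws the student copies its input almost deterministically. Even couplings across positions fail to preserve invariance for almost every data law. The characterization and the bound extend to any number of rounds with Markov pairs, and to any number of rounds of Duo's consistency distillation on a binary vocabulary. On larger vocabularies, repeated consistency distillation breaks invariance generically, but the mean response can change sign.

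## 1 Introduction

Uniform-state diffusion corrupts a sequence by replacing tokens with random vocabulary symbols (Austin et al., 2021; Sahoo et al., 2025). Under the plug-in parameterization, the optimal network predicts each clean token from the other noisy positions alone (Gourevitch et al., 2026). Such networks are then accelerated by distillation, in which a student at a high noise level imitates a teacher at a lower one. For which data can the student still ignore its own token?

Theorem 1 of Anonymous (2027) gives the optimal student and shows that it is LOO-invariant exactly when a family of conditional covariances vanishes. That paper exhibits two correlated bits for which they do not. It does not determine which data laws satisfy the criterion, or the sign and size of the dependence beyond that example. Its analysis also covers only one round, whereas Duo's discrete consistency distillation (DCD) uses several.

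Under DCD, the response at a single input can have either sign. We show that a suitable average over inputs is a difference of mutual informations plus a divergence. This leads to three groups of results.

**Necessity (Section 3.1).** For every vocabulary size, sequence length and coordinatewise coupling, one round preserves LOO invariance only for an independent token. The identity behind this result also covers inexact teachers.

**Scope and size (Sections 3.2 and 3.3).** Every fixed coupling breaks invariance for almost every data law. Our lower bound has the optimal constant, and nearly complete copying is possible at every pair of noise levels below full noise.

**Repeated rounds (Section 4).** We derive an exact balance for any number of rounds. It extends necessity to Markov pairs and to binary DCD, and gives generic necessity for DCD on every vocabulary.

## 2 Distillation and the Response to a Token

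Let $\mathcal S=[V]$ with $V\ge2$, and let $\boldsymbol X_0\sim q_0$ take values in $\mathcal S^L$ with $L\ge2$. At time $v$, the positions pass independently through the channel

$$K_v(\cdot\mid x)=\rho_v\delta_x+\alpha_v\nu,\qquad \rho_v=1-\alpha_v, \tag{1}$$

where $\nu$ is uniform. Throughout, $0\le\alpha_s<\alpha_t<1$.

Fix a position $i$, write $A=X_0^i$, and let $\pi$ be the law of $A$. Split the noisy sequence as $\boldsymbol Z_v=(Z_v,W_v)$, with *own token* $Z_v$ at position $i$ and *surrounding input* $W_v$. Put

$$G_v=\mathbb P(A=\cdot\mid W_v),\qquad P_v=\rho_vG_v+\alpha_v\nu,\qquad I_v=I(A;W_v).$$

Thus $G_v$ is the LOO law and $P_v$ is the law of $Z_v$ given $W_v$.

A *head* $h(\cdot\mid z,w)$ assigns a law on $\mathcal S$ to each input. It is *LOO-invariant* if it does not depend on $z$. The *exact teacher* is the head $G_s$. As in Anonymous (2027), teachers are assumed strictly positive. For the exact teacher this holds if $q_0$ is positive, or if $\alpha_s>0$ and $\pi$ is positive. At surrounding inputs of probability zero, we set $G_s=\nu$.

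### 2.1 Training pairs and the optimal student

A *pair law* is a kernel from $\boldsymbol X_0$ to $(\boldsymbol Z_s,\boldsymbol Z_t)$ whose two marginals are the product channels (1). We call it *local* if $Z_t$ and $W_s$ are conditionally independent given $\boldsymbol X_0$. Every coupling that treats positions independently is local, including the following two.

- The *Markov pair* obtains $\boldsymbol Z_t$ by redrawing each coordinate of $\boldsymbol Z_s$ from $\nu$ with probability $\beta=1-\rho_t/\rho_s$.
- The *DCD pair* sets coordinate $j$ at time $v$ to $\arg\max_a\{\tau_v\mathbf 1\{X_0^j=a\}+\epsilon^j(a)\}$. Both times share the independent standard Gaussian vectors $\epsilon^j$, and $\tau_v\in(0,\infty]$ is chosen to give (1) (Sahoo et al., 2025).

Given a teacher $h$, the student $u$ minimizes $\mathbb E\,D_{\rm KL}(u(\cdot\mid\boldsymbol Z_t)\,\|\,h(\cdot\mid\boldsymbol Z_s))$. By Theorem 1 of Anonymous (2027), the unique unrestricted minimizer is

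$$\log h_\star(a\mid\boldsymbol Z_t)=\mathbb E[\log h(a\mid\boldsymbol Z_s)\mid\boldsymbol Z_t]-\log N(\boldsymbol Z_t), \tag{2}$$

where $N$ normalizes. Indeed, the conditional loss equals $D_{\rm KL}(u\|h_\star)-\log N$. The minimum loss is therefore $\mathcal L_\star=-\mathbb E\log N\ge0$.

### 2.2 The mean response

We use the paired log odds with which Anonymous (2027, Appendix D.1.1) probes trained checkpoints, omitting its time normalization:

$$\kappa_h(a,b\mid w)=\frac12\log\frac{h(a\mid a,w)\,h(b\mid b,w)}{h(b\mid a,w)\,h(a\mid b,w)}.$$

A positive value means that showing a token raises its odds. Let $Z_v'$ be a conditionally independent copy of $Z_v$ given $W_v$, and let $U,U'$ be independent uniform tokens. Define

$$R_v(h)=\mathbb E\,\kappa_h(Z_v,Z_v'\mid W_v),\qquad D_v(h)=\mathbb E\,\kappa_h(U,U'\mid W_v).$$

We call these the *mean response* and the *uniform response*. Both vanish for a LOO-invariant head. The *LOO error* of a head is $\mathcal E_v(h)=\mathbb E\,D_{\rm KL}(G_v\,\|\,h(\cdot\mid\boldsymbol Z_v))$.

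## 3 How One Round Creates Own-Token Dependence

We first characterize invariance under local pair laws. We then remove locality and determine how small and how large the response can be. Appendices A and B contain the proofs.

### 3.1 Only independent tokens remain invariant

**Theorem 1** (Distillation forces own-token dependence). *For every data law, every local pair law and every positive LOO-invariant teacher $h$,*

$$R_t(h_\star)=\rho_t\big\{I_s-I_t+\mathcal E_t(h_\star)+\mathcal L_\star-\mathcal E_s(h)\big\}. \tag{3}$$

*For the exact teacher,*

$$R_t(h_\star)\ge\rho_t(I_s-I_t), \tag{4}$$

*and the following are equivalent:*

1. *$h_\star$ is LOO-invariant;*
2. *$R_t(h_\star)=0$;*
3. *$X_0^i$ is independent of $\boldsymbol X_0^{-i}$.*

*Statements 1 and 3 remain equivalent when the training KL is directed from teacher to student.*

A single number thus decides whether all the covariances in the earlier criterion vanish. Exactness of the teacher is not essential. By (3), the response is positive whenever $\mathcal E_s(h)<I_s-I_t$. This condition says that the teacher has lower log loss for $A$ than the best LOO predictor at the student's noise level.

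**Mechanism.** The vector $\rho_t^{-1}(\delta_{Z_t}-P_t)$ is an unbiased proxy for $\delta_A-G_t$. Testing the student's log probabilities against it gives, for the exact teacher,

$$\frac{R_t(h_\star)}{\rho_t}=\mathbb E\langle\log G_s,\,G_s-G_t\rangle=I_s-I_t+\mathbb E\,D_{\rm KL}(G_t\|G_s). \tag{5}$$

The coupling enters only through the last term, which is nonnegative. In particular, we do not need $\mathbb E[G_s\mid W_t]=G_t$, which fails in general for DCD.

**Binary example.** For the two signs with correlation $r$ studied by Anonymous (2027), $\kappa_{h_\star}(+1,-1\mid w)$ is a constant $\kappa$, and $R_t(h_\star)=\kappa(1-r^2\rho_t^4)/2$. Equation (5) gives

$$\kappa=\frac{r\rho_t\,(\rho_s-\rho_t\,\mathbb E[W_sW_t])}{1-r^2\rho_t^4}\,\log\frac{1+r\rho_s}{1-r\rho_s}.$$

The correlation $\mathbb E[W_sW_t]$ is $1-\rho_s+\rho_t$ for DCD and $\rho_t/\rho_s$ for the Markov pair. These values recover Equations (23) and (25) of that paper.

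In this example the response is positive at every input. In general, that property depends on the coupling.

**Proposition 2** (The sign at a single input). *Use the exact teacher. Under the Markov pair, if $X_0^i$ and $\boldsymbol X_0^{-i}$ are dependent, then*

$$\mathbb E[\kappa_{h_\star}(Z_t,Z_t'\mid W_t)\mid W_t=w]>0\quad\text{for every }w.$$

*Under the DCD pair, this conditional response can be negative, even for $V=2$.*

### 3.2 Couplings across positions

A nonlocal pair law can correlate the noise in the student's own token with the noise seen by the teacher. This can cancel the response, but only on exceptional data.

**Theorem 3** (Every pair law fails generically). *Fix any pair law, local or not, and use the exact teacher. The positive data laws for which $h_\star$ is LOO-invariant form a Lebesgue-null subset of the simplex. For some nonlocal pair laws, this set contains laws under which $X_0^i$ and $\boldsymbol X_0^{-i}$ are dependent.*

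The second statement shows that locality cannot be dropped from Theorem 1.

### 3.3 From the smallest response to copying

**Proposition 4** (Both extremes occur). *Fix $V\ge2$, $0\le\alpha_s<\alpha_t<1$ and $\eta>0$. Each statement below holds for some length and data law, with its positive exact teacher, simultaneously for all pair laws.*

*(a) $I_s>I_t$ and $R_t(h_\star)\le(1+\eta)\rho_t(I_s-I_t)$.*

*(b) $\mathbb E\,h_\star(Z_t\mid\boldsymbol Z_t)\ge1-\eta$, although $\mathbb E\,d_{\rm TV}(G_t,\nu)\le\eta$.*

By (a), the factor $\rho_t$ in (4) is optimal for every vocabulary size and pair of noise levels. In (b), even the full Bayes denoiser gives the own token probability only about $\rho_t+\alpha_t/V$. One round can therefore overshoot the Bayes denoiser and produce a copying head, however close the two noise levels are.

## 4 How the Dependence Survives Further Rounds

After the first round the teacher reads its own token, so Theorem 1 cannot be iterated. Fix levels $0\le\alpha_0<\dots<\alpha_m<1$, with subscripts now indexing rounds. Let $h_0$ be the exact teacher at level $0$. Let $h_k$ be the optimal student at level $k$ for the teacher $h_{k-1}$, and let $\mathcal L_k$ be its loss. Each round uses either the Markov or the DCD pair. Write $R_k=R_k(h_k)$ and $D_k=D_k(h_k)$, and set

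$$c_k=\begin{cases}0,&\text{if round }k+1\text{ uses the Markov pair},\\ \alpha_k(\rho_{k+1}^{-1}-\rho_k^{-1}),&\text{if it uses the DCD pair}.\end{cases}$$

**Theorem 5** (Repeated distillation). *For every $m\ge1$,*

$$\frac{R_m}{\rho_m}=I_0-I_m+\mathcal E_m(h_m)+\sum_{k=1}^m\mathcal L_k+\sum_{k=1}^{m-1}c_kD_k. \tag{6}$$

*(a) Suppose that all rounds are Markov, or that $V=2$. Then $R_m\ge\rho_m(I_0-I_m)$, and $h_m$ is LOO-invariant if and only if $X_0^i$ is independent of $\boldsymbol X_0^{-i}$.*

*(b) For every $V$, $\max\{R_m,-D_1,\dots,-D_{m-1}\}\ge\frac12\rho_m(I_0-I_m)$.*

*(c) For every schedule, $h_m$ fails to be LOO-invariant for almost every positive data law. For every $\alpha_0$ and every data law with a positive exact teacher and dependent $X_0^i,\boldsymbol X_0^{-i}$, it fails for almost every $(\alpha_1,\dots,\alpha_m)$.*

*(d) For every $V\ge3$, two DCD rounds can give $R_2<0$.*

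The bounds in (a) and (b) depend only on the first and last levels, so they do not weaken when distillation is divided into smaller steps. By (d), the bound in (a) holds for all data laws and DCD schedules exactly when $V=2$.

**Mechanism.** Relative to the Markov pair, DCD puts extra mass on keeping the own token unchanged, and this excess does not depend on the clean token. It contributes the terms $c_kD_k$. For a binary vocabulary, we show that these terms are nonnegative by an induction over all increasing functions of the initial teacher's prediction. Appendix C gives the proofs.

## 5 Related Work

**Prediction targets and own-token dependence.** Gourevitch et al. (2026) and Casado Noguerales et al. (2026) identify the LOO law as the plug-in target. The former propose own-token sensitivity as a diagnostic of suboptimal training. After distillation, Theorem 1 shows that the optimum itself is sensitive. The closest result is Theorem 1 of Anonymous (2027), from which we take the problem and formula (2). Equation (21) there already relates the own-token covariance to a clean-token covariance. Nafez & Henderson (2026) introduce token retention deliberately through an auxiliary loss.

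**Consistency targets.** Amin et al. (2026) show that the full denoiser is a fixed point of averaging over the Markov reverse transition. Chen et al. (2026) identify a posterior conditioned on the noisier part of the coupled path as the target of teacher-to-student consistency. They also note that the shared-Gaussian path jumps at most once, which underlies (8) below. Both results concern predictors that already see their own token.

**Comparison of experiments.** Lemma 6 is a quantitative form of the convex ordering of posteriors (Blackwell, 1953). Kartik et al. (2021) use the Blackwell order to compare expected posteriors, in a spirit similar to our binary induction. Inverting the noise to get an unbiased label is standard (Natarajan et al., 2013). For Markov pairs, (5) is a conditional mutual information plus a lautum information (Palomar & Verdú, 2008), a sum that also gives the generalization error of Gibbs learning (Aminian et al., 2021). Proposition 4 uses a wiretap code (Wyner, 1975) built from the repetition and XOR steps of Sahai & Vadhan (2003).

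## 6 Discussion and Conclusion

Under local pair laws, distilling an exact LOO teacher creates own-token dependence at every position that depends on the rest of the sequence. The mean response is at least $\rho_t(I_s-I_t)$, and the student can come arbitrarily close to copying. The sign agrees with the response reported for Duo-distilled by Anonymous (2027), although that experiment measures a different statistic on a trained network.

Our results concern unrestricted population optima and do not address sample quality. One case of the characterization remains open. For $V\ge3$ and several DCD rounds, we show that exact restoration of invariance is confined to null sets, but we do not rule it out.

## References

H. Amin, Y. Gao, Y. Souri, S. Som, M. Yin, R. Khanna, and X. Song. Consistent diffusion language models. In *ICML*, 2026. arXiv:2605.00161.

G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues, and G. Wornell. Characterizing the generalization error of Gibbs algorithm with symmetrized KL information. arXiv:2107.13656, 2021.

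Anonymous. From truncation to commitment: Persistent context in uniform discrete diffusion. Under review at *ICLR*, 2027.

J. Austin, D. D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. In *NeurIPS*, 2021.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

R. Casado Noguerales, B. Schölkopf, T. Hofmann, and A. Raoufi. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.

S. Chen, Y. Ren, H. Zhao, Z. Cheng, Q. Gu, and L. Ying. Multi-mask diffusion language models for few-step generation. arXiv:2607.19686, 2026.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4), 1952.

S. Gourevitch, Y. Janati, D. Shariatian, U. Simsekli, E. Moulines, E. P. Xing, and A. Durmus. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.

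N. Kartik, F. X. Lee, and W. Suen. Information validates the prior: A theorem on Bayesian updating and applications. *American Economic Review: Insights*, 3(2), 2021.

B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107, 2020.

M. Nafez and J. Henderson. Know when to hold 'em: Correct-token retention in uniform-state diffusion language models. arXiv:2610.01275, 2026.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

D. P. Palomar and S. Verdú. Lautum information. *IEEE Transactions on Information Theory*, 54(3), 2008.

A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 50(2), 2003.

S. S. Sahoo, J. Deschenaux, A. Gokaslan, G. Wang, J. T. Chiu, and V. Kuleshov. The diffusion duality. In *ICML*, 2025.

A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54(8), 1975.

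## A The One-Round Identity

### A.1 Strict loss of information

Let $\mathbf K=K_s^{\otimes(L-1)}$ act on signed measures on $\mathcal S^{L-1}$. It preserves total mass. It is invertible because $K_s$ has eigenvalues $1$ and $\rho_s>0$.

**Lemma 6.** *For every convex function $\Phi$ on the simplex,*

$$\mathbb E\Phi(G_s)-\mathbb E\Phi(G_t)\ge\beta^{L-1}\{\mathbb E\Phi(G_s)-\Phi(\pi)\}\ge0.$$

*The last inequality is strict if $\Phi$ is strictly convex and $A$ and $\boldsymbol X_0^{-i}$ are dependent.*

*Proof.* Each term depends on one time only, so we may use the Markov pair. Then $G_t=\mathbb E[G_s\mid W_t]$. Let $J$ indicate that all surrounding coordinates are redrawn. This event has probability $\beta^{L-1}$ and is independent of $W_s$. On it, $\mathbb E[G_s\mid W_t,J]=\pi$. Two applications of Jensen's inequality give

$$\mathbb E\Phi(G_t)\le\mathbb E\Phi(\mathbb E[G_s\mid W_t,J])\le\beta^{L-1}\Phi(\pi)+(1-\beta^{L-1})\mathbb E\Phi(G_s).$$

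Also $\mathbb E\Phi(G_s)\ge\Phi(\pi)$. For strictly convex $\Phi$, equality forces $G_s=\pi$ almost surely. Then $\mathbf K$ maps all the conditional laws of $\boldsymbol X_0^{-i}$ given $A=a$ to the same law. By invertibility they coincide, which is independence. ∎

Taking $\Phi$ to be negative entropy shows that $I_s>I_t$ under dependence.

### A.2 Transport between noise levels

Let $M(y,z\mid x)$ be the probability that a coordinate with clean value $x$ equals $y$ at time $s$ and $z$ at time $t$. For the Markov pair,

$$M_{\rm M}(y,z\mid x)=K_s(y\mid x)\{(1-\beta)\mathbf 1\{z=y\}+\beta/V\}. \tag{7}$$

For DCD, let $b$ maximize $\epsilon(a)$ over $a\ne x$. The coordinate equals $b$ at time $v$ if $\epsilon(b)-\epsilon(x)>\tau_v$, and equals $x$ otherwise. By exchangeability, $b$ is uniform on $\mathcal S\setminus\{x\}$ and independent of this gap. Since $\tau_s>\tau_t$, the marginals (1) determine

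$$M_{\rm DCD}(y,z\mid x)=\rho_t\mathbf 1\{y=z=x\}+\frac{\alpha_t-\alpha_s}{V}\mathbf 1\{y=x\}+\frac{\alpha_s}{V}\mathbf 1\{y=z\}. \tag{8}$$

Expanding (7) with $\rho_s\beta=\alpha_t-\alpha_s$ gives

$$M_{\rm DCD}(y,z\mid x)-M_{\rm M}(y,z\mid x)=\frac{\alpha_s\beta}{V}\Big(\mathbf 1\{y=z\}-\frac1V\Big). \tag{9}$$

Put $T_v(z)=\nu+(\delta_z-\nu)/\rho_v$. Its entries sum to one, and

$$\mathbb E[T_v(Z_v)\mid\boldsymbol X_0]=\delta_A,\qquad T_v(Z_v)-G_v=(\delta_{Z_v}-P_v)/\rho_v. \tag{10}$$

For $F:\mathcal S^L\to\mathbb R^V$, define $\bar F(\boldsymbol Z_t)=\mathbb E[F(\boldsymbol Z_s)\mid\boldsymbol Z_t]$ and

$$Q_v[F]=\mathbb E\langle F(\boldsymbol Z_v),T_v(Z_v)\rangle,\qquad D_v[F]=\frac1V\sum_z\mathbb E\langle F(z,W_v),\delta_z-\nu\rangle.$$

**Lemma 7.** *We have $Q_t[\bar F]=Q_s[F]+c\,D_s[F]$, with $c=0$ for the Markov pair and $c=\alpha_s(\rho_t^{-1}-\rho_s^{-1})$ for the DCD pair. If $F$ ignores the own token, then for every local pair law,*

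$$Q_t[\bar F]=Q_s[F]=\mathbb E\langle F(W_s),G_s\rangle.$$

*Proof.* By the tower property, $Q_t[\bar F]=\mathbb E\langle F(\boldsymbol Z_s),T_t(Z_t)\rangle$. For the last statement, condition on $\boldsymbol X_0$. Each of $Z_s$ and $Z_t$ is then independent of $W_s$. By (10), both quantities equal $\mathbb E\langle F(W_s),\delta_A\rangle=\mathbb E\langle F(W_s),G_s\rangle$.

Under the two named pairs, $(Z_s,Z_t)$ is independent of $W_s$ given $\boldsymbol X_0$. Since $(1-\beta)/\rho_t=1/\rho_s$,

$$\sum_zM_{\rm M}(y,z\mid x)\,T_t(z)=K_s(y\mid x)\,T_s(y).$$

By (9), DCD adds $\frac{\alpha_s\beta}{V\rho_t}(\delta_y-\nu)$ to this vector. Pair with $F(y,W_s)$, sum over $y$ and take expectations. Finally, $\beta/\rho_t=\rho_t^{-1}-\rho_s^{-1}$. ∎

### A.3 Proof of Theorem 1

Exchangeability of $Z_v,Z_v'$ given $W_v$, and of $U,U'$, gives

$$R_v(h)=\mathbb E\langle\log h(\cdot\mid\boldsymbol Z_v),\delta_{Z_v}-P_v\rangle,\qquad D_v(h)=D_v[\log h]. \tag{11}$$

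Moreover, $\mathbb E\langle\log h(\cdot\mid\boldsymbol Z_v),G_v\rangle=-H(A\mid W_v)-\mathcal E_v(h)$. With (10), this yields

$$Q_v[\log h]=R_v(h)/\rho_v-\mathcal E_v(h)-H(A\mid W_v).$$

Since the entries of $T_t$ sum to one, (2) gives $Q_t[\log h_\star]=Q_t[\overline{\log h}]+\mathcal L_\star$. Lemma 7 now implies

$$\frac{R_t(h_\star)}{\rho_t}-\mathcal E_t(h_\star)=\frac{R_s(h)}{\rho_s}-\mathcal E_s(h)+I_s-I_t+\mathcal L_\star+c\,D_s(h). \tag{12}$$

This holds for every positive teacher under the two named pairs. It also holds for a LOO-invariant teacher under every local pair law, with $R_s(h)=D_s(h)=0$. That proves (3), and $\mathcal E_s(G_s)=0$ gives (4).

The vector $\delta_{Z_t}-P_t$ sums to zero and is a function of $\boldsymbol Z_t$. For the exact teacher and any pair law, (2) and (11) therefore give

$$R_t(h_\star)=\mathbb E\langle\log G_s,\delta_{Z_t}-P_t\rangle. \tag{13}$$

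For a local pair law, (10) and Lemma 7 turn this into (5).

Statement 1 implies statement 2 by definition. Statement 2 implies statement 3 by (4) and Lemma 6. Under statement 3, the teacher is almost surely $\pi$, so $h_\star=\pi$.

With the KL reversed, the optimum is $\bar h=\mathbb E[G_s\mid\boldsymbol Z_t]$. Lemma 7 with $F=G_s$ gives

$$\mathbb E\langle\bar h,\delta_{Z_t}-P_t\rangle=\rho_t\,\mathbb E\langle G_s,G_s-G_t\rangle=\frac{\rho_t}{2}\,\mathbb E\big[\|G_s\|_2^2-\|G_t\|_2^2+\|G_s-G_t\|_2^2\big].$$

The left side vanishes if $\bar h$ is LOO-invariant. Under dependence, the right side is positive by Lemma 6. Under independence, $\bar h=\pi$. ∎

### A.4 Proof of Proposition 2

Under the Markov pair, $\mathbb E[\delta_{Z_t}\mid W_s,W_t]=\rho_tG_s+\alpha_t\nu$ and $\mathbb E[G_s\mid W_t]=G_t$. The conditional form of (13) therefore equals

$$\rho_t\,\mathbb E[\langle\log G_s-\log G_t,\,G_s-G_t\rangle\mid W_t=w].$$

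The integrand is nonnegative and vanishes only when $G_s=G_t$. The forward kernel is positive, so conditioning on $W_t=w$ does not change the support of $W_s$. Vanishing at one $w$ would make $G_s$ almost surely constant, which Lemma 6 excludes.

For DCD, use tokens $\pm1$ and let $X=\boldsymbol X_0^{-i}$ be uniform on $\{\pm1\}^{18}$. Take $\rho_s=1/2$ and, for small $\varepsilon>0$,

$$\mathbb E[A\mid X]=\varepsilon\gamma(X),\qquad\gamma(x)=x_1\Big(1+\frac12\sum_{j=2}^{18}x_j\Big).$$

By multilinearity, the teacher's log odds are $f(y)=2\varepsilon\gamma(y/2)+O(\varepsilon^3)$. The response at $w$ has the sign of

$$\operatorname{Cov}(f(W_s),Z_t\mid W_t=w)=\rho_t\operatorname{Cov}(f(W_s),A\mid W_t=w).$$

Let $w=(-1,\dots,-1)$ and $\rho_t\to0$. In the limit, $X$ is uniform given $W_t=w$. By (8), each coordinate of $W_s$ independently copies $X_j$ or $w_j$ with equal probability. The last covariance thus tends to

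$$2\varepsilon^2\,\mathbb E\Big[\gamma\Big(\frac{X+w}{4}\Big)\gamma(X)\Big]+O(\varepsilon^4)=\frac{\varepsilon^2}{2}\Big(1-\frac{17}{8}+\frac{17}{16}\Big)+O(\varepsilon^4)=-\frac{\varepsilon^2}{32}+O(\varepsilon^4).$$

Choose $\varepsilon$ small, and then $\rho_t>0$ small. ∎

## B Arbitrary Pair Laws and Extremal Data

### B.1 Proof of Theorem 3

A real-analytic function on a connected open subset of Euclidean space is identically zero or has a null zero set (Mityagin, 2020). By (2), invariance is the vanishing of all the differences

$$\mathbb E\Big[\log\frac{G_s(b)}{G_s(a)}\,\Big|\,\boldsymbol Z_t=(z,w)\Big]-\mathbb E\Big[\log\frac{G_s(b)}{G_s(a)}\,\Big|\,\boldsymbol Z_t=(z',w)\Big]. \tag{14}$$

These are analytic functions of $q_0$ on the open simplex, so it suffices to show that one is not identically zero. Suppose that all of them are. We will show that the pair law is then local.

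Every input at time $t$ has probability at least $(\alpha_t/V)^L$. Conditional laws given $\boldsymbol Z_t$ are therefore continuous in $q_0$ on the closed simplex.

Fix $a\ne b$ and positive laws $\mu,\mu'$ on $\mathcal S^{L-1}$. Let $A$ have a positive law $\pi$. Let $\boldsymbol X_0^{-i}$ have law $\mu'$ when $A=b$ and law $\mu$ otherwise. The teacher's log odds at $y$ are

$$\log\frac{\pi(b)}{\pi(a)}+\log\frac{\mathbf K\mu'(y)}{\mathbf K\mu(y)},$$

and the first term cancels in (14). Letting $\pi\to\delta_a$ gives

$$\sum_y\Delta(y)\log\frac{\mathbf K\mu'(y)}{\mathbf K\mu(y)}=0.$$

Here $\Delta(y)=\mathbb P(W_s=y\mid z,w)-\mathbb P(W_s=y\mid z',w)$ is computed under $\delta_a\otimes\mu$, so it does not depend on $\mu'$.

Differentiate at $\mu'=\mu$ in a zero-sum direction $d$. This gives $\sum_y\Delta(y)\,\mathbf Kd(y)/\mathbf K\mu(y)=0$. As $\mathbf Kd$ ranges over all zero-sum vectors, $\Delta/\mathbf K\mu$ is constant. Since $\sum_y\Delta(y)=0$, we get $\Delta=0$.

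Now let $\mu$ tend to any point mass. Since $a,z,z',w$ were arbitrary, $Z_t$ and $W_s$ are independent given $(\boldsymbol X_0,W_t)$. By (1), $Z_t$ and $W_t$ are independent given $\boldsymbol X_0$. Hence $Z_t$ is independent of $(W_s,W_t)$ given $\boldsymbol X_0$, and the pair law is local. Theorem 1, applied to any positive law with dependent $A$ and $\boldsymbol X_0^{-i}$, contradicts the vanishing of (14).

**An exceptional law.** Take two signs with $q_0(a,b)=(1+rab)/4$, where $0<|r|<1$, and suppose $\rho_s+\rho_t\le1$. Corrupt coordinate $j$ at time $v$ by multiplying it by a sign $N_v^j$. Let $(N_t^1,N_s^2)$ and $(N_t^2,N_s^1)$ be independent of each other and of the data, each with law

$$(e,e')\mapsto\tfrac14\big(1+\rho_te+\rho_se'+\rho_s\rho_t^3ee'\big).$$

These masses are nonnegative and give the marginals (1). At either position,

$$\mathbb E[W_sW_t]=\rho_s\rho_t,\qquad\mathbb E[W_sZ_t]=r\rho_s\rho_t^3,\qquad\mathbb E[Z_tW_t]=r\rho_t^2,$$

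and odd moments vanish. Thus $W_s-\rho_s\rho_tW_t$ is orthogonal to $1,Z_t,W_t$ and $Z_tW_t$, so $\mathbb E[W_s\mid\boldsymbol Z_t]=\rho_s\rho_tW_t$. The teacher's log odds are a multiple of $W_s$, so the student is LOO-invariant. ∎

### B.2 Proof of Proposition 4

Let $B$ be a finite-valued random variable, and let $A$ have a positive conditional law $g_B$ given $B$. We encode $B$ in the surrounding positions so that it can be read at time $s$ but not at time $t$.

**The code.** Represent $B$ by a fixed number of signs. For each such sign $\sigma$, draw $k$ signs uniformly subject to having product $\sigma$. Write each of these $n$ times, using tokens $1$ and $2$. Given $B$, the groups are independent of each other and of $A$.

Let $p_v^\pm$ be the two laws of a noisy block of length $n$, and put $e_v=1-d_{\rm TV}(p_v^+,p_v^-)$. Given $\sigma$, a noisy group has law

$$\Big(\frac{p_v^++p_v^-}{2}\Big)^{\otimes k}+\sigma\Big(\frac{p_v^+-p_v^-}{2}\Big)^{\otimes k}.$$

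Its two possible laws are therefore at total variation distance $(1-e_v)^k$. The coefficient

$$\chi_v=\sum_z\sqrt{K_v(z\mid1)K_v(z\mid2)}=1-\Big(\sqrt{\rho_v+\alpha_v/V}-\sqrt{\alpha_v/V}\Big)^2$$

is strictly increasing in $\alpha_v$. The inequality $\min(x,y)\le\sqrt{xy}$ gives $e_s\le\chi_s^n$.

For positive laws $p,p'$ on a finite set, the theorem of Chernoff (1952) states that

$$\{1-d_{\rm TV}(p^{\otimes n},p'^{\otimes n})\}^{1/n}\to\min_{0\le\lambda\le1}\sum_zp(z)^\lambda p'(z)^{1-\lambda}.$$

Here symmetry and convexity place the minimum at $\lambda=1/2$, so $e_t=\chi_t^{n+o(n)}$. Choose $\chi_s<\chi<\chi_t$ and $k=\lceil\chi^{-n}\rceil$. Then $(1-e_s)^k\to1$ and $(1-e_t)^k\to0$ as $n\to\infty$.

**The limit.** It follows that $B$ can be decoded from $W_s$ with probability tending to one, so $G_s-g_B\to0$ in probability. Since $G_s$ is a mixture of finitely many fixed positive laws, $\log G_s-\log g_B\to0$ in $L^1$.

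Also, the joint law of $(A,B,Z_t)$ and $W_t$ is within $o(1)$ in total variation of the product of its two marginals. Hence $G_t\to\pi$ in $L^1$, and

$$\mathbb E[\log G_s\mid\boldsymbol Z_t]-\mathbb E[\log g_B\mid Z_t]\to0\quad\text{in }L^1. \tag{15}$$

Conditional expectation contracts $L^1$, so the error is bounded in terms of the single-time laws. The convergence is therefore uniform over pair laws. By (13), and with the same uniformity,

$$I_s-I_t\to\mathbb E\,D_{\rm KL}(g_B\|\pi),\qquad\frac{R_t(h_\star)}{\rho_t}\to\mathbb E\,D_{\rm KL}(g_B\|\pi)+\mathbb E\,D_{\rm KL}(\pi\|g_B).$$

**Part (a).** Let $B\in\{0,1\}$ with $\mathbb P(B=1)=\varepsilon$. Set $g_1(1)=1/2$ and $g_0(1)=\varepsilon$, and spread the remaining mass uniformly. Then $\pi(1)=3\varepsilon/2-\varepsilon^2$, and all the divergences reduce to binary ones. The term $B=1$ alone gives

$$\mathbb E\,D_{\rm KL}(g_B\|\pi)\ge\frac\varepsilon2\log\frac1\varepsilon-O(\varepsilon).$$

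Bounding KL by $\chi^2$-divergence for $B=0$ gives $\mathbb E\,D_{\rm KL}(\pi\|g_B)\le\varepsilon\log2+\varepsilon/4$. The ratio of the two limits thus tends to one as $\varepsilon\to0$. Choose $\varepsilon$ small and then $n$ large.

**Part (b).** Let $B$ be uniform on $\mathcal S$ and $g_B=(1-\varepsilon)\delta_B+\varepsilon\nu$, so that $\pi=\nu$. By (15), the student converges in probability to

$$h_\infty(a\mid z)\propto\exp\Big\{(1-\varepsilon)\rho_t\log\Big(1+\frac{V(1-\varepsilon)}{\varepsilon}\Big)\mathbf 1\{a=z\}\Big\}.$$

This tends to $\delta_z$ as $\varepsilon\to0$. Again choose $\varepsilon$ and then $n$. ∎

## C Repeated Rounds

Draw $\boldsymbol Z_m$ from its marginal law. For $k=m,\dots,1$, draw $\boldsymbol Z_{k-1}$ from its conditional law given $\boldsymbol Z_k$ under the $k$-th pair. This defines a Markov chain whose consecutive pairs have the training distributions. Induction on (2) shows that $\log h_k(\cdot\mid\boldsymbol Z_k)$ equals $\mathbb E[\log G_0\mid\boldsymbol Z_k]$ up to normalization. By (11),

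$$R_k=\mathbb E\langle\log G_0,\delta_{Z_k}-P_k\rangle. \tag{16}$$

### C.1 The balance and Theorem 5(b)

Sum (12) over the rounds. Since $R_0=D_0=\mathcal E_0(h_0)=0$, this gives (6). Let $M$ be the maximum in (b). Dropping nonnegative terms yields

$$0\le I_0-I_m\le\frac{R_m}{\rho_m}-\sum_{k=1}^{m-1}c_kD_k\le M\Big(\frac1{\rho_m}+\sum_{k=1}^{m-1}c_k\Big).$$

Since $0\le c_k\le\rho_{k+1}^{-1}-\rho_k^{-1}$, the last factor is at most $2/\rho_m$. ∎

### C.2 Proof of Theorem 5(a)

It suffices to show that $c_kD_k\ge0$ for all $k$. The bound then follows from (6), and the equivalence follows as in Appendix A.3. If all rounds are Markov, every $c_k$ is zero.

Suppose now that $\mathcal S=\{0,1\}$, and put $\Gamma=G_0(1)$. For a real function $\phi$, let $\phi_k(\boldsymbol Z_k)=\mathbb E[\phi(\Gamma)\mid\boldsymbol Z_k]$, with $\phi_0=\phi(\Gamma)$. Define

$$d_k(\phi)=\mathbb E[\phi_k(1,W_k)-\phi_k(0,W_k)].$$

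For $\phi(x)=\log\{x/(1-x)\}$, we have $D_k=d_k(\phi)/4$. We prove by induction on $k$ that $d_k(\phi)\ge0$ for every nondecreasing $\phi$. The base case is $d_0=0$.

Fix $k\ge1$ and assume the claim at all earlier levels. Apply Lemma 7 successively to $F=\phi_j\,\delta_1$ for $j=0,\dots,k-1$. This gives

$$\mathbb E\Big[\phi(\Gamma)\,\frac{Z_k-\alpha_k/2}{\rho_k}\Big]=\mathbb E[\phi(\Gamma)\Gamma]+\frac14\sum_{j<k}c_j\,d_j(\phi).$$

With $\widetilde\Gamma=\rho_k\Gamma+\alpha_k/2$, the induction hypothesis implies

$$\mathbb E[\phi(\Gamma)Z_k]\ge\mathbb E[\phi(\Gamma)\widetilde\Gamma]\quad\text{for every nondecreasing }\phi. \tag{17}$$

Since $\Gamma$ takes finitely many values, $\phi(\Gamma)$ is a constant plus a nonnegative combination of indicators $\mathbf 1\{\widetilde\Gamma>\theta\}$ with $0<\theta<1$. The functional $d_k$ is linear and vanishes on constants. We may therefore take $\phi(\Gamma)=\mathbf 1\{\widetilde\Gamma>\theta\}$.

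Let $p=\mathbb P(Z_k=1\mid W_k)\in(0,1)$, and define $\psi(z,x)=(z-x)/\{x(1-x)\}$. Both $\psi(1,x)=1/x$ and $\psi(0,x)=-1/(1-x)$ decrease in $x$. Moreover,

$$d_k(\phi)=\mathbb E[\phi(\Gamma)\psi(Z_k,p)],\qquad\mathbb E[\psi(Z_k,p)\mid W_k]=0.$$

The following inequality holds pointwise:

$$\big(\mathbf 1\{\widetilde\Gamma>\theta\}-\mathbf 1\{p>\theta\}\big)\big(\psi(Z_k,p)-\psi(Z_k,\theta)\big)\ge0.$$

Indeed, both factors are nonpositive if $p>\theta$, and both are nonnegative otherwise. Taking expectations and then using (17), we obtain

$$\begin{aligned}\theta(1-\theta)\,d_k(\phi)&\ge\mathbb E[\mathbf 1\{\widetilde\Gamma>\theta\}(Z_k-\theta)]-\mathbb E(p-\theta)_+\\&\ge\mathbb E(\widetilde\Gamma-\theta)_+-\mathbb E(p-\theta)_+.\end{aligned}$$

The last expression is $\mathbb E\Phi(G_0)-\mathbb E\Phi(G_k)$ for the convex function $\Phi(g)=(\rho_kg(1)+\alpha_k/2-\theta)_+$. It is nonnegative by Lemma 6, which completes the induction. ∎

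### C.3 Proof of Theorem 5(c)

**A fixed schedule.** By (16), $R_m$ is analytic in $q_0$ on the open simplex. It suffices to find one positive law with $R_m>0$.

Let $\boldsymbol X_0^{-i}$ be uniform, fix $j\ne i$, and let $A$ have conditional law $(1-r)\nu+r\delta_{X_0^j}$ for small $r>0$. Then $G_0=\nu+r\rho_0(\delta_{W_0^j}-\nu)$. Pinsker's inequality and Lemma 6 give $I_0-I_k\ge Cr^2$ for $1\le k\le m$, with $C>0$ independent of $r$.

At $r=0$, the backward kernels of the chain are products over positions. They therefore map functions that ignore the own token to functions that ignore it. For small $r$, the kernels change by $O(r)$, while $\log(VG_0)=O(r)$. Hence $\kappa_{h_k}=O(r^2)$. Since $P_k=\nu+O(r)$, it follows that $D_k=R_k+O(r^3)$.

If $D_1,\dots,D_{k-1}\ge0$, then (6) gives $R_k\ge C\rho_kr^2$, and so $D_k>0$ for small $r$. Induction yields $R_m>0$.

**A fixed data law.** By (7), (8) and (16), $R_m$ is a rational function of $(\alpha_1,\dots,\alpha_m)$ with no poles in $(0,1)^m$. At $\alpha_1=\dots=\alpha_m>\alpha_0$, every backward kernel after the first round is the identity. The value there is the one-round response, which is positive by Theorem 1. A nonzero rational function vanishes only on a null set. ∎

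### C.4 Proof of Theorem 5(d)

Take $L=2$ and $\alpha_0=0$, and let the surrounding token $X=W_0$ be uniform. Choose laws $g_x$ supported on $\{1,2\}$, with $g_x(1)\in(1/2,1)$ not constant in $x$. For a function $n:\mathcal S\to\{1,2\}$ chosen below and small $\varepsilon>0$, set

$$\mathbb P(A=a\mid X=x)=\begin{cases}\{1-(V-2)\varepsilon^{n(x)}\}\,g_x(a),&a\le2,\\ \varepsilon^{n(x)},&a\ge3.\end{cases}$$

The law of the chain is continuous at $\varepsilon=0$, where it does not depend on $n$. In that limit, $\mathbb P(Z_2\ge3\mid W_2)$ is the constant $(V-2)\alpha_2/V$. Thus (16) gives

$$\frac{R_2}{\log(1/\varepsilon)}\to-\operatorname{Cov}\big(n(X),\mathbf 1\{Z_2\ge3\}\big), \tag{18}$$

where the covariance, and everything below, is computed at $\varepsilon=0$.

By (8), for $b\ne Z_1$,

$$\mathbb P(Z_2=b\mid\boldsymbol Z_1)=\frac{\alpha_2-\alpha_1}{V}\,\frac{G_1(Z_1)}{P_1(Z_1)}.$$

In particular, an own token $Z_1\ge3$ never changes. Put $\sigma(x)=\mathbb E[G_1(Z_1)/P_1(Z_1)\mid X=x]$. The Markov property gives

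$$\mathbb P(Z_2\ge3\mid X=x)=\frac{V-2}{V}\{\alpha_1+(\alpha_2-\alpha_1)\sigma(x)\}.$$

Given $X=x$, the token $Z_1$ has law $\rho_1g_x+\alpha_1\nu$ and is independent of $W_1$. As $\rho_1\to0$,

$$\begin{aligned}\sigma(x)&=1+\rho_1\,\mathbb E\Big[\sum_z\frac{\{g_x(z)-G_1(z)\}\,G_1(z)}{P_1(z)}\,\Big|\,X=x\Big]\\&=1+V\rho_1\{g_x(1)-\pi(1)\}\{2\pi(1)-1\}+O(\rho_1^2).\end{aligned}$$

Hence $\sigma$ is nonconstant for small $\rho_1>0$. Fix such a $\rho_1$ and any $0<\rho_2<\rho_1$, and choose $n(x)=1+\mathbf 1\{\sigma(x)>\mathbb E\sigma(X)\}$. The covariance in (18) is then positive, so $R_2\to-\infty$ as $\varepsilon\to0$. ∎
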